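# A One-Map Proof of the Hartman–Stampacchia Theorem for Hemivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence theorem of Panagiotopoulos, Fundo and Rădulescu for hemivariational inequalities on a nonempty compact convex subset of a Banach space. The hypotheses are theirs: a w\*-demicontinuous operator and a locally Lipschitz integrand with a growth condition. We write down one continuous self-map of the set whose fixed points are exactly the solutions, and apply Schauder's theorem. Brouwer's theorem also suffices. Their two theorems for monotone operators in reflexive spaces are then deduced.

**Key words:** Hemivariational inequalities, Clarke derivative, Nash map, Fixed point, Monotone operator

## 1. Introduction and the main results

Hartman and Stampacchia [6] showed that if $K\subset\mathbf R^n$ is nonempty, compact and convex and $A:K\to\mathbf R^n$ is continuous, then some $u\in K$ satisfies $\langle Au,v-u\rangle\ge0$ for all $v\in K$. Panagiotopoulos, Fundo and Rădulescu [11] extended this result to hemivariational inequalities in Banach spaces. They first treat finite dimensions by contradiction, using an open covering, a partition of unity and Brouwer's theorem. They then restrict the operator to finite dimensional subspaces and conclude by the finite intersection property.

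Later treatments of this problem and its variants rest on the Knaster–Kuratowski–Mazurkiewicz (KKM) principle in Fan's form [5], or on equivalent minimax and set-valued fixed point theorems; see [2, 8, 12, 13], and [3] for further extensions. These are the shortest arguments known to us, but they leave the covering and intersection steps inside the principle they quote.

Our purpose is to show that these steps are unnecessary for the main theorem of [11]. We move each point $u$ towards the test points $v$ at which it violates the inequality. A point that does not move must be a solution.

Let $V$ be a real Banach space, of finite or infinite dimension, and let $\Omega\subset\mathbf R^N$ be bounded and open. Fix $1\le p<\infty$ and a continuous linear operator $T:V\to L^p(\Omega,\mathbf R^k)$, and write $\hat u=Tu$. Let $K\subset V$ be nonempty and let $A:K\to V^*$. The function $j:\Omega\times\mathbf R^k\to\mathbf R$ is measurable in $x$ and locally Lipschitz in $y$. Its Clarke derivative and generalized gradient are

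$$j^0(x,y;\eta)=\limsup_{y'\to y,\ t\downarrow0}\frac{j(x,y'+t\eta)-j(x,y')}{t},$$

$$\partial j(x,y)=\{z\in\mathbf R^k:\ z\cdot\eta\le j^0(x,y;\eta)\ \text{ for all }\eta\in\mathbf R^k\}.$$

We assume throughout:

**(j)** there are nonnegative $h_1\in L^{p/(p-1)}(\Omega)$ and $h_2\in L^\infty(\Omega)$ such that $|z|\le h_1(x)+h_2(x)|y|^{p-1}$ for a.e. $x$, all $y$ and all $z\in\partial j(x,y)$.

When $p=1$, this is read with $h_1\in L^\infty(\Omega)$ and $|y|^0=1$. Put

$$I(u,w)=\int_\Omega j^0(x,\hat u(x);\hat w(x))\,dx,\qquad \Phi(u,w)=\langle Au,w\rangle+I(u,w).$$

The problem is:

**(P)** Find $u\in K$ such that $\Phi(u,v-u)\ge0$ for all $v\in K$.

**DEFINITION 1.** The operator $A$ is *w\*-demicontinuous* if $u_n\to u$ in $K$ implies $Au_n\to Au$ in the weak\* topology.

**DEFINITION 2.** The operator $A$ is *continuous on finite dimensional subspaces of $K$* if, for each finite dimensional subspace $F\subset V$, $u_n\to u$ in $K\cap F$ implies $Au_n\to Au$ weakly.

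The main result is the following. Its existence assertion comprises Theorem 1 and Corollary 1 of [11].

**THEOREM 1.** *Assume (j). If $K$ is nonempty, compact and convex and $A$ is w\*-demicontinuous, then (P) has a solution. Moreover, the solutions are exactly the fixed points of the continuous map $G:K\to K$ given by (3) below.*

**REMARK 1.** The map $G$ is modelled on Nash's map [10], which shifts weight towards profitable deviations; see [7] for continuous strategy spaces. Nash's weights would here be the negative parts of $\Phi(u,v-u)$, which need not be continuous in $u$. We replace them by a distance function. Distances also serve as weights in [11] and in the customary proof of the KKM principle (cf. [4]), where they are normalized under the assumption that the sets in question have no common point. Ours need no normalization, so all test points can be treated at once and no contradiction hypothesis is required.

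We also recover the other two theorems of [11]. The operator $A$ is *monotone* if $\langle Au-Av,u-v\rangle\ge0$ for all $u,v\in K$.

**THEOREM 2.** *Assume (j), and let $V$ be reflexive and $T$ compact. If $K$ is nonempty, closed, bounded and convex, and $A$ is monotone and continuous on finite dimensional subspaces of $K$, then (P) has a solution.*

**THEOREM 3.** *Keep the hypotheses of Theorem 2, except the boundedness of $K$. Then (P) is solvable if and only if, for some $R>0$, the problem posed on $K_R=\{v\in K:\|v\|\le R\}$ has a solution $u$ with $\|u\|<R$.*

The simplification we claim concerns Theorem 1. The passage from it to Theorems 2 and 3 follows [11] and Minty's device [9], with only minor economies.

We use Schauder's theorem [14]: *a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point.* Remark 2 shows that its finite dimensional case is enough.

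From nonsmooth analysis we need only the basic properties of $j^0$ [1, Propositions 2.1.1 and 2.1.2]. The function $j^0(x,y;\eta)$ is upper semicontinuous in $(y,\eta)$, is sublinear (subadditive and positively homogeneous) in $\eta$, and equals $\max\{z\cdot\eta:z\in\partial j(x,y)\}$. Thus (j) gives

$$|j^0(x,y;\eta)|\le\big(h_1(x)+h_2(x)|y|^{p-1}\big)|\eta|.\tag{1}$$

The integrand of $I$ is measurable, since the upper limit defining $j^0$ may be taken over rational $t$ and $y'\in y+\mathbf Q^k$. By (1) and Hölder's inequality, $|\Phi(u,w)|\le c(u)\|w\|$ with $c(u)<\infty$. Hence

$$\Phi(u,\cdot)\ \text{ is sublinear and continuous on }V,\ \text{ for each }u\in K.\tag{2}$$

The only estimate required is the following form of the Fatou argument in [11, Lemma 1]. We state it for rapidly convergent sequences, for which the Riesz–Fischer majorant is explicit and no subsequences are needed.

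**LEMMA 1.** *Let $u_n,w_n,u,w\in V$ satisfy $\sum_n(\|\hat u_n-\hat u\|_p+\|\hat w_n-\hat w\|_p)<\infty$. Then $\limsup_n I(u_n,w_n)\le I(u,w)$.*

*Proof.* The function
$$g=|\hat u|+|\hat w|+\sum_n\big(|\hat u_n-\hat u|+|\hat w_n-\hat w|\big)$$
belongs to $L^p(\Omega)$. It is therefore finite a.e., so $\hat u_n\to\hat u$ and $\hat w_n\to\hat w$ a.e. Since $|\hat u_n|,|\hat w_n|\le g$, (1) bounds all the integrands by $h_1g+h_2g^p\in L^1(\Omega)$. Fatou's lemma and the upper semicontinuity of $j^0$ give the result. □

## 2. Proof of the theorems

### 2.1. PROOF OF THEOREM 1

Let
$$Z=\{(u,v)\in K\times K:\ \Phi(u,v-u)\ge0\}.$$
This set contains the diagonal.

*Step 1. $Z$ is closed.* Given $(u,v)\in\overline Z$, choose $(u_n,v_n)\in Z$ with $\|u_n-u\|+\|v_n-v\|\le2^{-n}$. The weak\* convergent sequence $(Au_n)$ is bounded by the uniform boundedness principle, so $\langle Au_n,v_n-u_n\rangle\to\langle Au,v-u\rangle$. Lemma 1, with $w_n=v_n-u_n$, now gives $\Phi(u,v-u)\ge0$.

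*Step 2. The map.* By Step 1, the continuous function $d(u,v)=\min\{1,\operatorname{dist}((u,v),Z)\}$ vanishes exactly on $Z$. Take a dense sequence $(a_i)_{i\ge1}$ in the compact set $K$ and define

$$G(u)=u+\sum_{i=1}^\infty2^{-i}\,d(u,a_i)\,(a_i-u).\tag{3}$$

The truncation $G_n(u)$ of (3) to $i\le n$ is a convex combination of $u,a_1,\dots,a_n$, and $G_n\to G$ uniformly on $K$. Hence $G$ maps $K$ continuously into itself, and it has a fixed point by Schauder's theorem.

If $G(u)=u$, then (2) yields

$$0=\Phi(u,G(u)-u)\le\sum_{i=1}^\infty2^{-i}\,d(u,a_i)\,\Phi(u,a_i-u).\tag{4}$$

The $i$-th term is zero if $(u,a_i)\in Z$ and strictly negative otherwise. Therefore $(u,a_i)\in Z$ for every $i$. As $Z$ is closed and $(a_i)$ is dense, $u$ solves (P).

Conversely, if $u$ solves (P), then every $d(u,a_i)$ vanishes and $G(u)=u$. □

**REMARK 2.** Brouwer's theorem may replace Schauder's. It gives a fixed point $u_n$ of $G_n$ in $\operatorname{conv}\{a_1,\dots,a_n\}$. Inequality (4) for $G_n$ shows that $(u_n,a_i)\in Z$ for $i\le n$. Any cluster point $u$ of $(u_n)$ then satisfies $(u,a_i)\in Z$ for all $i$, and so solves (P).

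### 2.2. PROOF OF THEOREM 2

For $v\in K$, let
$$M(v)=\{u\in K:\ \langle Av,v-u\rangle+I(u,v-u)\ge0\}.$$

*Step 1. $M(v)$ is weakly closed.* The weak and norm topologies agree on the compact set $\overline{T(K)}$, so $T|_K$ is continuous from the weak topology to the norm topology. If $u\in K$ lies in the weak closure of $M(v)$, we can therefore choose $u_n\in M(v)$ with
$$\|\hat u_n-\hat u\|_p+|\langle Av,u_n-u\rangle|\le2^{-n}.$$
Lemma 1, with $w_n=v-u_n$, gives $u\in M(v)$.

*Step 2. The sets $M(v)$ have a common point.* Given $v_1,\dots,v_m\in K$, apply Theorem 1 on their convex hull, where $A$ is w\*-demicontinuous. The solution lies in each $M(v_i)$, because $\langle Av_i,v_i-u\rangle\ge\langle Au,v_i-u\rangle$ for all $u\in K$. Since $K$ is weakly compact, some $u$ lies in every $M(v)$.

*Step 3. This point solves (P).* Let $v\in K$ and $0<t<1$. Dividing the inequality $u\in M(u+t(v-u))$ by $t$, we get
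$$\langle A(u+t(v-u)),v-u\rangle+I(u,v-u)\ge0.$$
Now let $t\downarrow0$, using Definition 2 on the span of $u$ and $v$. □

### 2.3. PROOF OF THEOREM 3

A solution $u$ of (P) solves the problem on $K_R$ for every $R>\|u\|$. Conversely, let $u$ solve the problem on $K_R$, with $\|u\|<R$, and let $v\in K$. For small $t>0$ we have $u+t(v-u)\in K_R$, and hence $t\,\Phi(u,v-u)=\Phi(u,t(v-u))\ge0$. □

## 3. Applications

### 3.1. THE NECESSITY OF A FIXED POINT THEOREM

Let $K\subset\mathbf R^n$ be nonempty, compact and convex, and let $f:K\to K$ be continuous. Apply Theorem 1 with $j=0$ and $Au=u-f(u)$. Testing the solution with $v=f(u)$ gives $-|u-f(u)|^2\ge0$, so $f(u)=u$. As is well known, Theorem 1 thus contains Brouwer's theorem. By Remark 2, our proof needs no topological result stronger than this special case.

### 3.2. BOUNDARY SEMIPERMEABILITY

The proofs use only the fact that $\Omega$ is a finite measure space, so they also cover the boundary problems of [11, Section 3]. For example, let $\Gamma$ be the boundary of a bounded Lipschitz domain $\Omega$, let $f\in L^2(\Omega)$, and let $j:\Gamma\times\mathbf R\to\mathbf R$ be as in Section 1, satisfying (j) on $\Gamma$ with $p=2$. The trace operator $H^1(\Omega)\to L^2(\Gamma)$ is compact, and
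$$\langle Au,w\rangle=\int_\Omega(\nabla u\cdot\nabla w-fw)\,dx$$
defines a continuous monotone operator. By Theorem 2, every nonempty closed bounded convex set $K\subset H^1(\Omega)$ contains a function $u$ such that

$$\int_\Omega\nabla u\cdot\nabla(v-u)\,dx+\int_\Gamma j^0(x,u;v-u)\,d\Gamma\ge\int_\Omega f(v-u)\,dx\qquad\text{for all }v\in K.$$

## References

1. Clarke, F.H. (1983) *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York.
2. Costea, N. & Lupu, C. (2009) On a class of variational-hemivariational inequalities involving set valued mappings, arXiv:0904.4001.
3. Costea, N. & Rădulescu, V. (2010) Hartman–Stampacchia results for stably pseudomonotone operators and non-linear hemivariational inequalities, *Appl. Anal.* 89, 175–188.
4. Dugundji, J. & Granas, A. (1978) KKM maps and variational inequalities, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) 5, 679–682.
5. Fan, K. (1961) A generalization of Tychonoff's fixed point theorem, *Math. Ann.* 142, 305–310.
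6. Hartman, P. & Stampacchia, G. (1966) On some non-linear elliptic differential-functional equations, *Acta Math.* 115, 271–310.
7. Hofbauer, J., Oechssler, J. & Riedel, F. (2009) Brown–von Neumann–Nash dynamics: the continuous strategy case, *Games Econom. Behav.* 65, 406–429.
8. Kalmoun, E.M. (2001) On Ky Fan's minimax inequalities, mixed equilibrium problems and hemivariational inequalities, *J. Inequal. Pure Appl. Math.* 2(1), Article 12.
9. Minty, G.J. (1962) Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29, 341–346.
10. Nash, J. (1951) Non-cooperative games, *Ann. of Math.* 54, 286–295.
11. Panagiotopoulos, P.D., Fundo, M. & Rădulescu, V. (1999) Existence theorems of Hartman–Stampacchia type for hemivariational inequalities and applications, *J. Global Optim.* 15, 41–54.
12. Rădulescu, V. & Repovš, D., Existence results for variational-hemivariational problems with lack of convexity, arXiv:1602.06187.
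13. Repovš, D. & Varga, Cs., A Nash type solution for hemivariational inequality systems, arXiv:1602.06098.
14. Schauder, J. (1930) Der Fixpunktsatz in Funktionalräumen, *Studia Math.* 2, 171–180.
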